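\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Under ETH, Exchange-stable Seating Is Harder than Envy-free Seating on Grid Graphs with Binary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Seat Arrangement Problem}, $n$ agents who care about their neighbors are placed on the vertices of a graph.
On grid graphs, the existence of an envy-free arrangement and that of an exchange-stable arrangement are both NP-complete, by nearly identical reductions.
We ask whether the two problems are equally hard.
Assuming the Exponential Time Hypothesis (ETH), they are not when the number of preference values is bounded.
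Envy-freeness with $q\geq 2$ values can be decided in time $q^{O(n)}$ on every grid.
In contrast, under ETH, exchange-stability admits no $2^{o(n\log n)}$-time algorithm even for binary preferences, so brute force is optimal up to a constant factor in the exponent.
Under ETH we also prove a matching $q^{\Omega(n)}$ bound for envy-freeness for every fixed $q$, and rule out time $2^{o(n\sqrt{\log n})}$ for unrestricted values.
The lower bounds hold for grids with any fixed number of rows, including paths, and for square grids.
\end{abstract}

\section{Introduction}

The {\em Seat Arrangement Problem} \cite{Bod} concerns $n$ agents and a {\em seat graph} with $n$ vertices.
Every agent attaches a number to every other agent, and once everyone is seated, an agent's utility is the total of the numbers it attaches to its neighbors.
One agent envies another if trading seats would raise its utility.
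An arrangement is {\em envy-free} if there is no envy at all, and {\em exchange-stable} if envy is never mutual.
The corresponding existence problems are called EFA and ESA.

Both problems are NP-complete on paths \cite{BCW,CCR}, and Kawase and Miyazaki \cite{KM} proved the same for $\ell\times m$ grids for every $\ell\geq2$.
Their proofs treat the two problems as twins.
Each starts from the Hamiltonian path problem, and the reduction for ESA is obtained from that for EFA by adjusting the values and adding an agent who envies almost everyone.
This suggests a question that NP-completeness cannot answer: {\em are the two problems equally hard?}
Hamiltonian paths can be found in time $2^{O(n)}$ \cite{Bel,HK}, whereas trying all arrangements takes time $2^{\Theta(n\log n)}$.
Since envy relates seats that are arbitrarily far apart, it is not clear where in this range either problem lies, even on a path.

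{\bf Our contributions.}
Under the Exponential Time Hypothesis (ETH), the two problems with binary preferences lie at opposite ends of the range.
Table~\ref{tab:results} summarizes our results.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}\hline\hline
Problem & Solvable in time & Excluded under ETH\\ \hline
EFA, binary & $8^{n+o(n)}$ (Thm.~\ref{thm:alg}) & $2^{o(n)}$ (Thm.~\ref{thm:efa})\\ \hline
EFA, $q\geq2$ values, $q$ fixed & $q^{O(n)}$ (Thm.~\ref{thm:alg}) & $O(q^{cn})$ (Thm.~\ref{thm:efa})\\ \hline
EFA, unrestricted & $n!$ & $2^{o(n\sqrt{\log n})}$ (Thm.~\ref{thm:efa})\\ \hline
ESA, binary or unrestricted & $n!$ & $2^{o(n\log n)}$ (Thm.~\ref{thm:esa})\\ \hline
\end{tabular}
\caption{The algorithms work on all grids. The lower bounds hold for each fixed number of rows and for square grids. The constant $c>0$ is absolute.}\label{tab:results}
\end{table}

The difference has a simple source.
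Once every agent's utility is known, envy-freeness can be checked one seat at a time, so distant parts of the grid interact through only $O(\log q)$ bits per agent.
Whether two agents envy {\em each other} depends on who sits next to each of them.
We show that this lets every agent carry $\Omega(\log n)$ bits on average, even when all values are 0 or 1.
The main difficulty is to force a stable arrangement into an exact shape with binary values and only linearly many additional agents.

{\bf Related work.}
Bodlaender et al.~\cite{Bod} introduced the model.
Ceylan et al.~\cite{CCR} studied its parameterized complexity and proved ESA NP-hard on paths using six values, some of them negative.
The reductions for ESA in \cite{KM} also use negative values.
Berriaud et al.~\cite{BCW} gave polynomial-time algorithms on paths and cycles when the agents fall into a bounded number of classes.
Theorem~\ref{thm:alg} places no bound on the number of classes.
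They also conjectured that binary preferences always admit an exchange-stable arrangement on a path.
Our construction, applied to a large unsatisfiable formula, incidentally contradicts this conjecture.
Other stability notions and utility models are considered in \cite{ALSV,DEGKS,Gli}.
For EFA and ESA on paths or grids, we know of no earlier super-exponential lower bound, and of no earlier single-exponential algorithm for general binary preferences.

Several of our tools come from earlier work.
Packing many variables into one object, and enumerating how often each packed value is used, are techniques from the tight lower bounds of Cygan et al.~\cite{Cyg} for graph embedding problems.
There both graphs are available to encode the formula, while our seat graph carries no information.
Traxler \cite{Tra} proved a bound of the form $q^{cn}$ for constraint satisfaction.
From \cite{KM} we take the idea of surrounding an agent by private neighbors so that a chain of agents cannot bend, and the idea of using a very envious agent to turn envy into a blocking pair.

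\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$.
Logarithms are to base 2 unless indicated, and upper bounds on running time omit factors polynomial in the input length.

The seat graph is an $\ell\times m$ grid with $\ell\leq m$, $m\geq3$ and $n=\ell m$ seats.
Its maximum degree $\Delta$ is 2, 3 or 4 according as $\ell=1$, $\ell=2$ or $\ell\geq3$.
We number the seats column by column, each column from top to bottom, so the numbers of adjacent seats differ by at most $\ell\leq\sqrt n$.
By a {\em grid family} we mean either the grids with a fixed number $\ell\geq1$ of rows, or the square grids.
For all large $t$, a grid family has a member with between $t$ and $2t$ seats.

There are $n$ agents, and agent $i$ has a rational value $p_i(j)$ for each other agent $j$.
Preferences are {\em $q$-valued} if each agent uses at most $q$ different values, and {\em binary} if all values lie in $\{0,1\}$.
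In the binary case, $i$ {\em approves} $j$ if $p_i(j)=1$.
For convenience we put $p_i(i)=0$.

An {\em arrangement} is a bijection $\pi$ from agents to seats.
The {\em worth} of a seat $v$ to agent $i$ in $\pi$, written $w_i(v)$, is the sum of $p_i(j)$ over the agents $j$ on the seats adjacent to $v$.
The {\em utility} of $i$ is $U_i(\pi)=w_i(\pi(i))$.
If $\pi_{ij}$ denotes $\pi$ with the seats of $i$ and $j$ exchanged, then
\begin{equation}\label{eq:swap}
U_i(\pi_{ij})=w_i(\pi(j))+
\begin{cases}p_i(j)&\text{if $i$ and $j$ are adjacent in $\pi$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Agent $i$ {\em envies} $j$ if $U_i(\pi_{ij})>U_i(\pi)$.
Two agents who envy each other form a {\em blocking pair}.
EFA asks for the existence of an arrangement without envy, and ESA for one without a blocking pair.

ETH asserts that for some $\delta_0>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta_0N})$.
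By the sparsification lemma \cite{IPZ}, it implies the same statement with $N$ counting clauses.
Call a CNF formula {\em sparse} if each clause has one to three literals on distinct variables, each variable occurs in one to three clauses, and any two clauses share at most one variable.

\begin{proposition}\label{prop:sat}
Under ETH, there is $\delta>0$ such that satisfiability of sparse formulas with $M$ clauses cannot be decided in time $O(2^{\delta M})$.
\end{proposition}

\begin{proof}
We use the standard splitting of variables \cite{Tov}.
Take a 3-SAT instance in which no clause mentions a variable twice.
Replace a variable with $t\geq1$ occurrences by $t+2$ copies, use a different copy for each occurrence, and join all the copies by a cycle of implications.
This preserves satisfiability and multiplies the number of clauses by at most 10.
The result is sparse because each cycle has length at least three.
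\end{proof}

Both of our reductions use the following structure.
A {\em token system} has $r$ agents called {\em hubs} and $r$ agents called {\em tokens}.
They are divided into {\em pools}, each with equally many hubs and tokens.
An {\em allotment} is a bijection $\sigma$ that gives each hub a token of its own pool.
For every hub $h$ there is a further agent $c_h$, its {\em anchor}.
Let $X$ be the set of all anchors and tokens.
Every $x\in X$ has $\Delta-1$ private agents called its {\em guards}.
The only {\em partner} of $c_h$ is $h$, and the partners of a token are the hubs of its pool.

An arrangement of these and possibly other agents is {\em tidy} if every $x\in X$ is adjacent to at least one partner, and to nobody except its partners and its own guards.

\begin{proposition}\label{prop:tidy}
For every tidy arrangement there is an allotment $\sigma$ such that the neighbors in $X$ of each hub $h$ are exactly $c_h$ and $\sigma(h)$.
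\end{proposition}

\begin{proof}
The hub $h$ is adjacent to $c_h$ and to no other anchor.
Let $y$ be a token adjacent to $h$.
If $c_h,h,y$ are not in a straight line, they occupy three seats of a unit square, whose fourth seat is adjacent to both $c_h$ and $y$.
The agent there is a neighbor of $c_h$ other than $h$, hence a guard of $c_h$.
But such a guard cannot be adjacent to $y$.
So $y$ sits opposite $c_h$, and each hub is adjacent to at most one token.
Each token is adjacent to at least one hub, and only to hubs of its own pool.
As a pool has equally many hubs and tokens, adjacency matches them perfectly.
\end{proof}

Conversely, every allotment $\sigma$ has a {\em standard layout}.
Each hub receives its own block of $\min(\ell,3)$ rows and five columns, filled as in Figure~\ref{fig:block}.
Five consecutive columns hold at least $\ell/5$ disjoint blocks.
Hence all blocks fit in the first $5\lceil5r/\ell\rceil$ columns, which we call the {\em stage}.
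The stage has at most $25r+5\ell$ seats.
Its unused seats go to {\em dummies}, that is, additional agents who value everyone at 0.

\begin{figure}[ht]
\[
\begin{array}{|c|c|c|c|c|}\hline
\cdot&\circ&\cdot&\bullet&\cdot\\ \hline
\circ&c_h&h&\sigma(h)&\bullet\\ \hline
\cdot&\circ&\cdot&\bullet&\cdot\\ \hline
\end{array}
\]
\caption{The block of $h$, with guards of $c_h$ ($\circ$), guards of $\sigma(h)$ ($\bullet$) and dummies ($\cdot$). For $\ell=2$ delete the last row; for $\ell=1$ keep only the middle row.}\label{fig:block}
\end{figure}

In the standard layout, each member of $X$ is adjacent exactly to its guards and to the hub of its block.
Thus only hubs have two neighbors in $X$.
Also, no two hubs are adjacent or have a common neighbor.

\section{Envy-freeness}

\begin{theorem}\label{thm:alg}
On every grid with $n$ seats, EFA with $q$-valued preferences, $q\geq2$, can be solved in time $q^{O(n)}$.
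For binary preferences, time $(2\Delta)^n\,2^{O(\sqrt n\log n)}$ suffices.
\end{theorem}

\begin{proof}
An agent's utility is a sum of at most four of its values, so it has at most $\binom{q+4}{4}$ possible utilities.
We try every vector $u=(u_i)$ of possible utilities.

Say that a seat $v$ with occupant $j$ {\em passes} if $w_j(v)=u_j$ and, for every $i\neq j$, the right-hand side of \eqref{eq:swap} is at most $u_i$.
An arrangement is envy-free with utility vector $u$ exactly when all seats pass.
Whether $v$ passes depends only on the occupants of $v$ and of its neighbors, whose seat numbers lie between $v-\ell$ and $v+\ell$.

We therefore fill the seats in order by dynamic programming over subsets \cite{Bel,HK}.
After $t$ seats, a state consists of the set of agents seated so far and the sequence of occupants of the last $\min(t,2\ell)$ seats.
A transition puts an unused agent on seat $t+1$.
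It is allowed if $t+1\leq\ell$ or seat $t+1-\ell$ passes.
A state with $t=n$ is accepting if the last $\ell$ seats pass.
The state and the newly seated agent determine the outcome of each test, and an accepting state is reachable exactly when some arrangement makes all seats pass.
There are $2^nn^{O(\ell)}=2^{n+O(\sqrt n\log n)}$ states, which gives the first bound.

For the second bound we use the following observation.
\begin{quote}
$(*)$ If values are non-negative and $p_i(j)>0$ for some $j$, then $i$ has positive utility in every envy-free arrangement.
\end{quote}
Indeed, if $i$ has utility 0, then $i$ is not adjacent to $j$ and envies any neighbor of $j$.
So for binary preferences we need only try $u_i\in[\Delta]$ if $i$ approves someone, and $u_i=0$ otherwise.
\end{proof}

The next theorem shows that the base of the exponential must grow polynomially with $q$.

\begin{theorem}\label{thm:efa}
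Assume ETH. There is a constant $c>0$ such that the following hold on every grid family.
\begin{enumerate}
\item[(a)] For each fixed integer $q\geq2$, EFA with values in $\{0,\ldots,q-1\}$ cannot be solved in time $O(q^{cn})$.
\item[(b)] EFA with values in $\{0,\ldots,n\}$ cannot be solved in time $2^{o(n\sqrt{\log n})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi$ be a sparse formula with $M$ clauses, where $M$ is large.
Let $d$ be an integer with $1\leq d\leq\frac12\sqrt{\log M}$, and put $Q=2^d$.
In time $2^{o(M)}$ we construct a list of EFA instances, each with $n\leq480M/d$ agents and values in $\{0,\ldots,Q-1\}$.
The formula will be satisfiable if and only if one of them is a yes-instance.

Divide the variables into $\nu\leq\lceil3M/d\rceil$ non-empty {\em words} of at most $d$ variables.
A number in $\{0,\ldots,Q-1\}$ specifies a truth assignment of a word, surplus bits being ignored.
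Divide the clauses into $\lceil M/d\rceil$ {\em bundles} of at most $d$ clauses.
Let $S_j$ be the set of words containing a variable of bundle $j$, so $|S_j|\leq3d$.
A {\em local solution} of bundle $j$ is a map $S_j\to\{0,\ldots,Q-1\}$ that satisfies its clauses.
A bundle has at most $L=Q^{3d}\leq M^{3/4}$ local solutions.
If it has none, $\varphi$ is unsatisfiable and we output the empty list.
Otherwise enumerate them, with repetitions if necessary, as $f_{j,1},\ldots,f_{j,L}$.

Create a hub $h_j$ for each bundle $j$.
Each word lies in at least one and at most $3d$ of the sets $S_j$, so each $S_j$ meets fewer than $9d^2$ others.
By greedy coloring, divide the hubs $h_j$ among at most $9d^2$ pools so that the sets $S_j$ within a pool are disjoint.
Create also two hubs $z_i^+,z_i^-$ for each word $i$, and put these $2\nu$ hubs in one further pool, the {\em word pool}.
The number $r$ of hubs satisfies $M/d\leq r\leq8M/d$.

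Each token $y$ gets a label $\lambda(y)$.
In the word pool, the labels lie in $\{0,\ldots,Q-1\}$ and must add up to $\nu(Q-1)$.
In the other pools they lie in $[L]$.
We produce one instance for each labeling, up to renaming tokens within pools.
Since only the multiplicity of each label in each pool matters, there are at most $(r+1)^{9d^2L+Q}=2^{o(M)}$ instances.

Choose a grid of the family with $30r\leq n\leq60r$.
It has room for the stage because $\ell\leq\sqrt{60r}\leq r$.
Add dummies to reach $n$ agents.
Table~\ref{tab:efa} gives the preferences.
Its last two rows are well defined because each pool has at most one hub $h_j$ with $i\in S_j$.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c}\hline\hline
Agent & Toward & Value\\ \hline
guard of $x$ & $x$ & $1$\\ \hline
$x\in X$ & each partner of $x$ & $1$\\ \hline
$z_i^{\pm}$ & its own anchor, and $c_{h_j}$ whenever $i\in S_j$ & $Q-1$\\ \hline
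$z_i^{\pm}$ & token $y$ of the word pool & $\lambda(y)$\\ \hline
$z_i^{+}$ & token $y$ of the pool of $h_j$, where $i\in S_j$ & $f_{j,\lambda(y)}(i)$\\ \hline
$z_i^{-}$ & token $y$ of the pool of $h_j$, where $i\in S_j$ & $Q-1-f_{j,\lambda(y)}(i)$\\ \hline
\end{tabular}
\caption{Preferences for Theorem~\ref{thm:efa}. All other values are 0.}\label{tab:efa}
\end{table}

Suppose first that $\varphi$ is satisfied by giving each word $i$ the number $a_i$.
Choose a labeling and an allotment $\sigma$ such that $\sigma(z_i^+)$ has label $a_i$, $\sigma(z_i^-)$ has label $Q-1-a_i$, and the label of $\sigma(h_j)$ indexes the local solution $(a_i)_{i\in S_j}$.
Use the standard layout, with dummies outside the stage.

Dummies, guards, anchors and the hubs $h_j$ have their largest possible utilities.
A token has utility 1.
By \eqref{eq:swap} it cannot obtain more, since hubs are neither adjacent nor have common neighbors.
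Finally, $z_i^\pm$ has utility at least $Q-1$ and values only members of $X$.
An exchange with a non-hub leaves it with at most one neighbor in $X$, hence with utility at most $Q-1$.
The same bound holds after an exchange with a hub whose anchor it values at 0.
The remaining exchanges are with hubs $h_j$ such that $i\in S_j$, and these leave its utility unchanged.
So the arrangement is envy-free.

Conversely, let $\pi$ be an envy-free arrangement of one of the instances.
By $(*)$, every $x\in X$ is adjacent to all $\Delta-1$ of its guards and to a partner.
It has no room for another neighbor, so $\pi$ is tidy.
Let $\sigma$ be given by Proposition~\ref{prop:tidy}, and write $t_i^\pm=\lambda(\sigma(z_i^\pm))$ and $f_j=f_{j,\lambda(\sigma(h_j))}$.
The utility of $z_i^\pm$ is $Q-1+t_i^\pm$.
Neither $z_i^+$ nor $z_i^-$ envies $h_j$, so for $i\in S_j$ we have
\begin{equation}\label{eq:two}
t_i^+\geq f_j(i)\qquad\text{and}\qquad t_i^-\geq Q-1-f_j(i).
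\end{equation}
Every word lies in some $S_j$, so $t_i^++t_i^-\geq Q-1$ for all $i$.
The labels of the word pool add up to $\nu(Q-1)$, so equality holds for all $i$.
Then \eqref{eq:two} forces $f_j(i)=t_i^+$ whenever $i\in S_j$.
Hence the numbers $t_i^+$ satisfy every bundle, and $\varphi$ is satisfiable.

For (a), take $d=\lfloor\log q\rfloor$.
Then $Q\leq q\leq2^{2d}$, so $q^{cn}\leq2^{960cM}$.
With $c=\delta/1000$, running the supposed algorithm on all the instances contradicts Proposition~\ref{prop:sat}.
For (b), take $d=\lfloor\frac12\sqrt{\log M}\rfloor$.
Then $Q\leq n$ and $n\sqrt{\log n}=O(M)$, so the supposed algorithm would decide $\varphi$ in time $2^{o(M)}$.
\end{proof}

\section{Exchange-stability}

\begin{theorem}\label{thm:esa}
Assume ETH. On every grid family, ESA cannot be solved in time $2^{o(n\log n)}$, even for binary preferences.
\end{theorem}

We prepare two propositions.
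The first compresses a formula into a token system.
Suppose that each hub $h$ has a set $F(h)$ of tokens, none from its own pool.
Hubs $h$ and $h'$ {\em clash} under an allotment $\sigma$ if $\sigma(h')\in F(h)$ and $\sigma(h)\in F(h')$.

\begin{proposition}\label{prop:clash}
Given a sparse formula $\varphi$ with $M$ clauses, one can list in time $2^{o(M)}$ token systems with sets $F(h)$, each with $r=\Theta(M/\log M)$ hubs, such that $\varphi$ is satisfiable if and only if one of them has a clash-free allotment.
\end{proposition}

\begin{proof}
We may assume that $M$ is large.
Join two clauses by a {\em link} if they share a variable.
The resulting graph has maximum degree at most 6.
Put $\gamma=\lceil\sqrt M\rceil$ and $g=\lfloor M/\gamma\rfloor+36\gamma+37$.
We distribute the clauses one at a time among $g$ initially empty parts.
When placing a clause $C$, we avoid
\begin{itemize}
\item the parts that already have $\gamma$ clauses (at most $\lfloor M/\gamma\rfloor$ parts),
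\item the parts with a clause at distance at most two from $C$ (at most 36 parts), and
\item the parts already linked to a part containing a neighbor of $C$ (at most $36\gamma$ parts).
\end{itemize}
Some part is always available.
By the second rule no link lies inside a part, and the neighbors of any clause lie in distinct parts.
Together with the third rule, this ensures that at most one link joins any two parts.

Let $d=\lfloor\frac14\log_3M\rfloor$.
Split each part into as few bundles of at most $d$ clauses as possible.
Create one hub for each bundle and one pool for each non-empty part.
Then $M/d\leq r\leq M/d+g$, so $r=\Theta(M/\log M)$.
A {\em choice} for a hub picks one literal from each of its clauses.
Enumerate the choices for $h$, with repetitions, as $f_{h,1},\ldots,f_{h,L}$, where $L=3^d\leq M^{1/4}$.
We produce one system for each way of giving the tokens labels $\lambda(y)\in[L]$, up to renaming within pools.
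There are at most $(r+1)^{gL}=2^{O(M^{3/4}\log M)}$ ways.

The sets $F(h)$ start empty.
Consider each ordered pair of clauses $(C,C')$ with complementary literals $\xi\in C$ and $\bar\xi\in C'$, and let $h$ and $h'$ be their hubs.
Add to $F(h)$ every token $y$ of the pool of $h'$ for which $f_{h',\lambda(y)}$ picks $\bar\xi$ from $C'$.

An allotment $\sigma$ gives each hub $h$ the choice $f_{h,\lambda(\sigma(h))}$.
If two complementary literals are picked, their hubs clash by construction.
Conversely, suppose that $h$ and $h'$ clash.
Then $F(h)$ meets the pool of $h'$, and $F(h')$ meets the pool of $h$.
Only one link joins these two parts, so its end clauses $C$ and $C'$ must belong to $h$ and $h'$, respectively.
These clauses share just one variable, so they have just one complementary pair $\xi\in C$, $\bar\xi\in C'$.
Now $\sigma(h')\in F(h)$ says that $h'$ picks $\bar\xi$, and $\sigma(h)\in F(h')$ says that $h$ picks $\xi$.

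Thus an allotment is clash-free exactly when no two picked literals are complementary.
Every combination of choices arises from some labeling and allotment, and the proposition follows.
\end{proof}

The second proposition supplies a fixed pattern of approvals that will keep two large sets of agents apart.
From now on $\varepsilon=1/1000$.

\begin{proposition}\label{prop:random}
There are positive integers $k,s$ with $136s\leq\varepsilon k$ and a set $E\subseteq[k]^2$ with the following properties.
\begin{enumerate}
\item[(i)] Each row and each column of $[k]^2$ contains at most $\varepsilon k$ elements of $E$.
\item[(ii)] Let $R$ be either $[k]^2\setminus E$ or $\{(j,i):(i,j)\in E\}$.
For all distinct $i_1,\ldots,i_s\in[k]$ and all pairwise disjoint $J_1,\ldots,J_s\subseteq[k]$ of size at most four, there are $\alpha\neq\beta$ with
$(\{i_\alpha\}\times J_\beta)\cup(\{i_\beta\}\times J_\alpha)\subseteq R$.
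\end{enumerate}
\end{proposition}

\begin{proof}
Let $s=\lceil\sqrt k\rceil$, and put each cell in $E$ independently with probability $\theta=\varepsilon/2$.
By Chernoff's bound, (i) fails with probability at most $2ke^{-\varepsilon k/6}$.
For (ii), fix $R$, the indices and the sets.
A pair $\{\alpha,\beta\}$ involves at most eight cells, so it succeeds with probability at least $\theta^8$.
Different pairs involve disjoint sets of cells.
By the union bound, (ii) fails with probability at most
\[
2(k+1)^{5s}\exp\left(-\theta^8\binom s2\right).
\]
Both bounds tend to 0 as $k$ grows, and so does $s/k$.
\end{proof}

We fix such $k$, $s$ and $E$.
They do not depend on the input, so the reduction below is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:esa}]
Take a token system with sets $F(h)$ and a large number $r$ of hubs.
In polynomial time we build a binary ESA instance with $n=\Theta(r)$ agents that is a yes-instance exactly when the system has a clash-free allotment.
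For the systems of Proposition~\ref{prop:clash} we have $n\log n=O(M)$.
A $2^{o(n\log n)}$-time algorithm would therefore decide sparse formulas in time $2^{o(M)}$, contrary to Proposition~\ref{prop:sat}.

Choose a grid of the family with $50r/\varepsilon\leq n\leq100r/\varepsilon$.
Cut the sequence of seats outside the stage into $2k$ intervals $I_1,\ldots,I_k,I'_1,\ldots,I'_k$ whose lengths differ by at most one.
A seat of an interval is {\em inner} if all its neighbors lie in that interval.
Each interval has at most $2\ell$ seats that are not inner.
Besides the hubs, tokens, anchors and guards, create the following agents for $i,j\in[k]$:
\begin{itemize}
\item a set $A_i$ with as many agents as $I_i$ has inner seats,
\item a set $B_j$ with as many agents as $I'_j$ has inner seats, and
\item a set $W_j$ of {\em walls}, as many as $I'_j$ has other seats.
\end{itemize}
Add dummies to reach $n$ agents, and put $A=\bigcup_iA_i$ and $B=\bigcup_jB_j$.
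For large $r$, the number of agents outside $A\cup B$ is at most $25r+(4k+5)\sqrt n\leq\varepsilon n$.
Moreover, each $A_i$ and each $B_j$ has at most $n/k$ members, and $|A|,|B|\geq n/3$.
Table~\ref{tab:esa} gives the preferences.
There are no approvals inside $A$, inside $B$, or inside $X$.
Of any two agents $a\in A$ and $b\in B$, exactly one approves the other.

\begin{table}[ht]
\centering
\begin{tabular}{c|l}\hline\hline
Agent & Approves exactly\\ \hline
$a\in A_i$ & everyone outside $A\cup X\cup\bigcup_{j:(i,j)\in E}(B_j\cup W_j)$\\ \hline
$b\in B_j$ & everyone in $X\cup\bigcup_{i:(i,j)\in E}A_i$\\ \hline
$x\in X$ & its guards, its partners, and everyone in $A$\\ \hline
hub $h$ & the tokens in $F(h)$\\ \hline
guard, wall, dummy & nobody\\ \hline
\end{tabular}
\caption{Preferences for Theorem~\ref{thm:esa}.}\label{tab:esa}
\end{table}

Suppose first that $\sigma$ is a clash-free allotment.
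Use its standard layout on the stage.
Seat $A_i$ on the inner seats of $I_i$ and dummies on the rest of $I_i$.
Seat $B_j$ on the inner seats of $I'_j$ and $W_j$ on the rest of $I'_j$.
We rule out blocking pairs group by group.

{\bf\boldmath Group 1. Guards, walls, dummies and members of $X$.}
Members of $X$ have utility $\Delta$, and the others approve nobody.
None of them envies anyone.

{\bf Group 2. Hubs.}
A hub $h$ approves none of its neighbors.
By \eqref{eq:swap}, it envies exactly the agents adjacent to a token of $F(h)$.
These are guards, who belong to Group 1, and hubs $h'$ with $\sigma(h')\in F(h)$.
So a blocking pair containing $h$ would be a clash.

{\bf\boldmath Group 3. Members of $A\cup B$.}
Only pairs inside this group remain.
Adjacent members of the group lie in the same $A_i$ or the same $B_j$, so the second term of \eqref{eq:swap} vanishes for all these pairs.
A seat occupied by a member of $A$ has the same worth to all members of $A$, namely the number of dummies adjacent to it.
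So two members of $A$ cannot envy each other.
A seat occupied by a member of $B$ is worth 0 to all members of $B$.
Finally, let $a\in A_i$ and $b\in B_j$.
If $(i,j)\in E$, the seat of $b$ is worth 0 to $a$, as all neighbors of $b$ lie in $B_j\cup W_j$.
If $(i,j)\notin E$, the seat of $a$ is worth 0 to $b$, as all neighbors of $a$ are dummies or lie in $A_i$.

Hence the arrangement is exchange-stable.

Conversely, let $\pi$ be any exchange-stable arrangement.
We show in four steps that it is tidy.
The first two steps find agents of utility 0 surrounded by members of $A$, and others surrounded by members of $B$.
The last two show that any defect around $X$ creates a blocking pair with one of these agents.
Call a member of $A$ {\em discontent} if it has a neighbor in $B$ whom it does not approve, and a member of $B$ discontent if it has such a neighbor in $A$.

{\bf\boldmath Step 1. At most $5\varepsilon n$ agents are discontent.}
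At most $4\varepsilon n$ agents have a neighbor outside $A\cup B$.
To count the other discontent agents, fix $\tau\in[4]$.
Let $D$ be the set of discontent members of $A$ whose neighbors all lie in $A\cup B$, exactly $\tau$ of them in $B$.
Each member of $D$ has utility at most $\tau-1$.
For $a\in D$, let $i(a)$ be the index with $a\in A_{i(a)}$, and let $J(a)$ be the set of indices $j$ such that $a$ has a neighbor in $B_j$.
Take a maximal subset $D'\subseteq D$ on which the indices $i(a)$ are distinct and the sets $J(a)$ are pairwise disjoint.

If $|D'|\geq s$, apply Proposition~\ref{prop:random}(ii) with $R=[k]^2\setminus E$.
It gives two members of $D'$, each of whom approves all $\tau$ neighbors that the other has in $B$.
By \eqref{eq:swap} they form a blocking pair.
So $|D'|<s$.
By maximality, every member of $D$ lies in one of at most $s$ sets $A_i$, or is adjacent to a member of one of at most $4s$ sets $B_j$.
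Therefore
\[
|D|\leq s\cdot\frac nk+4\cdot4s\cdot\frac nk=\frac{17sn}{k}.
\]
The same argument with $A$ and $B$ interchanged, using the other choice of $R$, applies to discontent members of $B$.
Summing over both sides and the four values of $\tau$ gives at most $136sn/k\leq\varepsilon n$ agents.

{\bf\boldmath Step 2. The following agents exist, each on a seat of degree $\Delta$.}
\begin{enumerate}
\item[(a)] For each $j\in[k]$, an agent $a^*_j\in A$ who approves all of $B_j\cup W_j$ and whose neighbors all lie in $A$.
\item[(b)] For each $i\in[k]$, an agent $b^*_i\in B$ whose neighbors all lie in $B$ and are all approved by the members of $A_i$.
\end{enumerate}
For (a), mark the seats of the agents outside $A\cup B$, of the discontent agents, and of the sets $A_i$ with $(i,j)\in E$.
By Step 1 and Proposition~\ref{prop:random}(i), at most $7\varepsilon n$ seats are marked.
A ball of radius three in a grid has at most 25 seats, and $175\varepsilon n<n/3\leq|A|$.
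So some member of $A$ sits at the center of a ball of radius three with no marked seat.
Whenever a member of $A$ is adjacent to a member of $B$, one of them is discontent.
As the ball is connected, it is therefore occupied entirely by members of $A$.
Some seat of degree $\Delta$ lies within distance two of the center, and its occupant serves as $a^*_j$.

For (b), mark the sets $B_j$ with $(i,j)\in E$ in place of the sets $A_i$.
The same count gives an unmarked ball occupied entirely by members of $B$.
All of them are approved by the members of $A_i$, and we choose $b^*_i$ as before.
Note that all the agents $a^*_j$ and $b^*_i$ have utility 0.

{\bf\boldmath Step 3. No member of $A$ is adjacent to a member of $X$.}
Suppose that $a\in A_i$ is adjacent to $x\in X$.
As $a$ does not approve $x$, its utility is less than $\Delta$, while the seat of $b^*_i$ is worth $\Delta$ to it.
The agent $b^*_i$ has utility 0 and approves $x$, so the seat of $a$ is worth at least 1 to it.
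Thus $a$ and $b^*_i$ form a blocking pair, which is impossible.

{\bf\boldmath Step 4. Every member of $X$ has utility $\Delta$.}
Let $X'$ be the set of members of $X$ with smaller utility, and let $x\in X'$.
Since $x$ approves all of $A$, it envies every $a^*_j$.
Suppose that $x$ has a neighbor $z\notin X$.
By Step 3, $z\notin A$.
If $z\in B_j\cup W_j$ for some $j$, then $a^*_j$ approves $z$.
Otherwise every member of $A$ approves $z$.
In both cases some $a^*_j$ envies $x$, and we have a blocking pair.

So all neighbors of $x$ lie in $X$.
None of them approves $x$, so they all lie in $X'$.
Hence the seats of $X'$ are closed under adjacency.
The grid is connected and not every agent is in $X$, so $X'$ is empty.

By Steps 3 and 4, every $x\in X$ has $\Delta$ neighbors, each of them one of its guards or partners.
It has only $\Delta-1$ guards, so $\pi$ is tidy.
Let $\sigma$ be the allotment given by Proposition~\ref{prop:tidy}.
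The only token adjacent to a hub $h$ is $\sigma(h)\notin F(h)$, so every hub has utility 0.
Two clashing hubs would therefore envy each other.
Since $\pi$ is exchange-stable, $\sigma$ is clash-free.
\end{proof}

Together, Theorems~\ref{thm:alg} and \ref{thm:esa} limit how efficiently envy-freeness can express exchange-stability.

\begin{corollary}
Assume ETH and fix a grid family.
No reduction running in time $2^{o(n\log n)}$ maps every $n$-agent binary ESA instance on this family to an equivalent $q$-valued EFA instance on a grid with $n'$ seats, where $q\geq2$ and $n'\log q=o(n\log n)$.
\end{corollary}

\begin{proof}
Following such a reduction by the algorithm of Theorem~\ref{thm:alg} would contradict Theorem~\ref{thm:esa}.
\end{proof}

\section{Conclusion}

Under ETH, and for any fixed number $q\geq2$ of preference values, we have determined the time complexity of both problems up to constant factors in the exponent, on grids with a fixed number of rows and on square grids.
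It is $q^{\Theta(n)}$ for EFA and $n^{\Theta(n)}$ for ESA.
The constants in Theorem~\ref{thm:esa} are very large, and we have not tried to reduce them.
For EFA with unrestricted values a gap remains: we exclude time $2^{o(n\sqrt{\log n})}$, but do not know whether time $2^{o(n\log n)}$ is possible.

\end{document}
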